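# How Pure Must the Classes Be? Decontamination without Joint Irreducibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blanchard and Scott remove multiclass label noise by projecting each contaminated distribution onto the convex hull of the others. They assume that the noise is *recoverable* and that the classes are *jointly irreducible*. Later work dispensed with the first assumption. We ask whether it can instead be used to weaken the second. We grade joint irreducibility by a parameter $s$, the original condition being $s=\infty$, and determine how large $s$ must be.

For any class prior, the projection removes every recoverable label noise if and only if the classes are $1$-irreducible. With $L$ classes, this can hold when no posterior probability exceeds $2/L$. For equiprobable classes, no procedure can manage with a smaller $s$. If the noise is merely invertible, the threshold rises to $(1+o(1))L^{3/4}$. More precisely, for $L=q^2+q+1$ equiprobable classes, every $s>q^{3/2}$ gives identifiability, and $s=q^{3/2}$ fails exactly when a projective plane of order $q$ exists. Both results cover models on which volume minimization gives the wrong answer. For recoverable noise we also obtain finite-sample bounds and a consistent discrimination rule.

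## 1 Introduction

In a mutual contamination model, the learner wants $L$ class-conditional distributions $P_1,\dots,P_L$ on a measurable space $(\mathcal X,\mathcal C)$, but can sample only from the mixtures

$$\tilde P_i=\sum_{j=1}^L\pi_{ij}P_j,\qquad\text{that is,}\qquad \tilde{\boldsymbol P}=\Pi\boldsymbol P. \tag{1}$$

The stochastic matrix $\Pi$ is unknown. Blanchard and Scott (2014) recover $\boldsymbol P$ under two separate assumptions. Recoverability restricts the signs of the entries of $\Pi^{-1}$. Joint irreducibility is a purity condition on $\boldsymbol P$. On a finite space it requires an *anchor* for each class, meaning a point that no other class can produce.

We study the rate of exchange between these assumptions: *how much purity does a given amount of noise require?* We introduce a scale of conditions, called $s$-irreducibility, and a noise level $\rho$ that is less than $1$ for every recoverable label noise. For equiprobable classes the answer is as follows.

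| Assumption on the noise | Purity required | Result |
|---|---|---|
| Recoverable, of level at most $\rho\in(0,1)$ | $s>\rho$ | Theorems 1 and 2 |
| Recoverable | $s\ge1$ | Theorems 1 and 2 |
| Invertible | threshold $(1+o(1))L^{3/4}$ | Theorem 4 |

The lower bounds apply to all procedures. In the first two rows the upper bound holds for any prior, and it is attained by the original projection with no modification. Recoverability is therefore worth a factor of $L^{3/4}$ in purity.

### 1.1 Motivation

When there are many classes, ruling one out is much easier than ruling out all but one. A measurement may exclude a particle type or a diagnosis while leaving most alternatives open. Anchors may then be absent, or so rare that no sample contains one. Our condition uses only instances that exclude a single class and shift the odds among the rest.

For $L=2$, excluding one class certifies the other, and all levels of our scale coincide. The phenomenon is specific to the multiclass problem, and we assume $L\ge3$ throughout.

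### 1.2 Related Work

Blanchard and Scott (2014) extend the binary theory of Scott et al. (2013). Katz-Samuels et al. (2019) keep joint irreducibility and weaken recoverability to full rank, recovering the classes up to order. For nonnegative matrix factorization, Gillis (2012) subtracts from each column a nonnegative combination of the others, and proves this optimal when anchors exist.

The main general substitute for anchors is the *sufficiently scattered* condition (Huang et al., 2014). It requires, among other things, that the convex hull of the posterior vectors contain the ball inscribed in the simplex. Under this condition, minimizing volume identifies the model (Fu et al., 2015; Lin et al., 2015). Li et al. (2021) apply this to label noise, and Barbarino et al. (2025) prove stability under a quantitative version. Proposition 1 shows that our guarantees reach models where the volume criterion itself is wrong. We do not claim that every sufficiently scattered model satisfies our conditions.

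Other approaches assume structure of a different kind. Examples are combinatorial conditions on the faces occupied by a finite data set (Ge and Zou, 2015; Abdolali and Gillis, 2021), independence between features (Kanamori et al., 2026), and parametric density ratios (Zhang et al., 2026).

Our counterexamples borrow two known objects. Theorem 2 uses a cyclic version of the all-pass filter of signal processing. Theorem 4 uses the two-valued orthogonal matrix of a projective plane, which appears for example in Banica et al. (2012). The proof of Theorem 4 also leads to a real-valued form of a matrix equation from design theory (Bridges and Ryser, 1969).

### 1.3 Outline

Section 2 recalls the projection and defines the noise level. Section 3 introduces the purity scale. Sections 4 and 5 treat recoverable and invertible noise, and Section 6 discusses what remains open. All proofs are in the supplement that follows the references.

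## 2 Residues and Recoverable Noise

We write $\boldsymbol e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^T$, and $|\boldsymbol\nu|=\sum_j\nu_j$. The next two notions are those of Blanchard and Scott (2014).

Fix $\ell$ and consider all representations

$$\tilde P_\ell=(1-|\boldsymbol\nu|)G+\sum_{j\ne\ell}\nu_j\tilde P_j,\qquad \nu_j\ge0,\quad|\boldsymbol\nu|\le1,\quad G\text{ a distribution}. \tag{2}$$

By convention $\nu_\ell=0$. The largest possible $|\boldsymbol\nu|$ is denoted $\kappa^*(\tilde P_\ell\,|\,\{\tilde P_j\}_{j\neq \ell})$. If the maximizing $G$ is unique, it is the *residue* of $\tilde P_\ell$.

The matrix $\Pi$ is *recoverable* if $M=\Pi^{-1}$ exists and has positive diagonal and nonpositive off-diagonal entries. In that case, for any $\boldsymbol P$, a solution of (2) is

$$G=P_\ell,\qquad \nu_{\ell j}=-M_{\ell j}/M_{\ell\ell},\qquad \kappa_\ell:=\sum_{j\ne\ell}\nu_{\ell j}=1-1/M_{\ell\ell}. \tag{3}$$

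Blanchard and Scott show that (3) is the unique maximizer when $\boldsymbol P$ is *jointly irreducible*, meaning that $\boldsymbol\gamma^T\boldsymbol P$ is a distribution only if $\boldsymbol\gamma\ge0$.

Label noise has one more ingredient, the class prior. Let $\theta_j=\Pr(Y=j)>0$. Suppose the observed label $\tilde Y$ is independent of $X$ given $Y$, and that $\tilde\theta_i=\Pr(\tilde Y=i)>0$. Then (1) holds with $\pi_{ij}=\Pr(Y=j\mid\tilde Y=i)$, and

$$\tilde{\boldsymbol\theta}^T\Pi=\boldsymbol\theta^T. \tag{4}$$

We call $\Pi$ a *label noise for $\boldsymbol\theta$* if (4) holds for some positive $\tilde{\boldsymbol\theta}$.

For a positive probability vector $\boldsymbol\theta$ and any recoverable $\Pi$, define the *noise level*

$$\rho=\max_\ell\rho_\ell,\qquad \rho_\ell=\frac{\sum_{j\ne\ell}\theta_j|M_{j\ell}|}{\theta_\ell M_{\ell\ell}}.$$

Since $(\boldsymbol\theta^TM)_\ell=\theta_\ell M_{\ell\ell}(1-\rho_\ell)$, a recoverable $\Pi$ is a label noise for $\boldsymbol\theta$ exactly when $\rho<1$. If the noise preserves the label frequencies, then $\rho_\ell=\kappa_\ell$.

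## 3 Degrees of Irreducibility

Fix a positive probability vector $\boldsymbol\theta$ and $s>0$. For $\ell\ne j$ put

$$\boldsymbol v^{\ell j}=\mathbf 1-\boldsymbol e_\ell+s\frac{\theta_\ell}{\theta_j}\boldsymbol e_j .$$

**Lemma 1.** *The following are equivalent.*

*(a) Whenever $\boldsymbol\gamma^T\boldsymbol P$ is a distribution,*

$$\gamma_\ell-s\frac{\theta_\ell}{\theta_j}\gamma_j\le1\qquad\text{for all }\ell\ne j. \tag{5}$$

*(b) Every $\boldsymbol v^{\ell j}$ lies in the closed convex cone generated by the vectors $\boldsymbol P(C)$, $C\in\mathcal C$.*

*These conditions imply that $P_1,\dots,P_L$ are linearly independent, and that $\gamma_\ell\le1$ for all $\ell$ in (a).*

**Definition 1.** *We call $\boldsymbol P$* $s$-irreducible *(for $\boldsymbol\theta$) if it satisfies the conditions of Lemma 1.*

Inequality (5) reads $\gamma_j\ge-\theta_j(1-\gamma_\ell)/(s\theta_\ell)$. The condition therefore becomes stronger as $s$ grows, and it holds for all $s$ exactly when $\boldsymbol P$ is jointly irreducible.

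The case $s=1$ has a simple meaning. Suppose we keep each instance with a probability that depends only on $X$. Condition (b) says that the class frequencies among the kept instances can be made arbitrarily close to

$$\boldsymbol\theta+\theta_\ell(\boldsymbol e_j-\boldsymbol e_\ell).$$

In words, selection can hand the share of any one class to any other class, leaving the remaining shares unchanged. Joint irreducibility asks that selection be able to hand over all the shares at once.

In both examples below, $\boldsymbol\theta$ is uniform.

**Example 1.** Let $\mathcal X=\{(\ell,j):\ell\ne j\}$ and $\boldsymbol P(\{(\ell,j)\})=\boldsymbol v^{\ell j}/Z$, where $Z=(L-1)(L-1+s)$. This family is $s$-irreducible. Every instance is compatible with $L-1$ classes, and for $s=1$ no posterior probability exceeds $2/L$.

**Example 2.** Let $\mathcal X=\{0,1\}^L$. Under $P_i$, let $X_i=1$ and let the other coordinates be pairwise independent fair bits. For $C_{\ell j}=\{x_\ell=0,\ x_j=1\}$ we have $4\boldsymbol P(C_{\ell j})=\mathbf 1-\boldsymbol e_\ell+\boldsymbol e_j$, so the family is $1$-irreducible. If the bits are fully independent, each class has one anchor, of probability $2^{1-L}$.

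## 4 Recoverable Label Noise

### 4.1 Decontamination

Our first result characterizes the families on which the projection succeeds.

**Theorem 1.** *Let $P_1,\dots,P_L$ be linearly independent, and fix $\boldsymbol\theta$ and $s>0$. The following are equivalent.*

*(a) $\boldsymbol P$ is $s$-irreducible.*

*(b) For every recoverable $\Pi$ with $\rho<s$ and every $\ell$, the residue of $\tilde P_\ell$ is $P_\ell$.*

*In particular, the residues remove every recoverable label noise for $\boldsymbol\theta$ if and only if $\boldsymbol P$ is $1$-irreducible.*

The projection uses neither $\boldsymbol\theta$ nor $s$, so both may be unknown.

The theorem also explains the role of joint irreducibility. Applying it for every $s$ shows that joint irreducibility is necessary if the projection must succeed for all recoverable matrices. But those matrices are label noises for different priors, some arbitrarily unbalanced. Once the clean distribution of $(X,Y)$ is fixed, only $\rho<1$ can occur.

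### 4.2 Optimality

Theorem 1 concerns one procedure. The next result shows that no other procedure achieves a better exchange.

**Theorem 2.** *Let $\boldsymbol\theta$ be uniform and $0<s<1$. There are $s$-irreducible families $\boldsymbol P,\boldsymbol P'$ on a finite set, and recoverable doubly stochastic matrices $\Pi,\Pi'$ of level $\rho=s$, such that*

$$\Pi\boldsymbol P=\Pi'\boldsymbol P',\qquad P_i\ne P'_j\ \text{ for all }i,j.$$

The two models give the same law of $(X,\tilde Y)$, so no amount of data distinguishes them. Thus the inequality $\rho<s$ cannot be relaxed even to $\rho\le s$.

### 4.3 A Consistent Discrimination Rule

Let $\widehat P_i$ be the empirical distribution of $n_i$ independent draws from $\tilde P_i$, and write $\boldsymbol n\to\infty$ for $\min_in_i\to\infty$. Let $\mathcal C_k\subset\mathcal C$ have VC dimension $V_k<\infty$. Assume that for every distribution $Q$, each set in $\mathcal C$ can be approximated arbitrarily well in $Q$-measure by sets in $\bigcup_k\mathcal C_k$. Put

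$$\epsilon_i^k=3\sqrt{\frac{V_k\log(n_i+1)+\log(\pi^2k^2n_i/3)}{n_i}}.$$

By the VC inequality, in the form of property P1 of Blanchard and Scott (2014), and a union bound, the event

$$E=\big\{|\widehat P_i(C)-\tilde P_i(C)|\le\epsilon_i^k\ \text{ for all }i,\ k,\ C\in\mathcal C_k\big\}$$

has probability at least $1-\sum_i1/n_i$. Their estimator can be written as a linear program: $\widehat{\boldsymbol\nu}_\ell$ maximizes $|\boldsymbol\nu|$ over $\boldsymbol\nu\ge0$ subject to

$$\sum_{j\ne\ell}\nu_j\big(\widehat P_j(C)-\epsilon_j^k\big)\le\widehat P_\ell(C)+\epsilon_\ell^k\qquad\text{for all }k,\ C\in\mathcal C_k. \tag{6}$$

Set $\widehat\kappa_\ell=|\widehat{\boldsymbol\nu}_\ell|$.

For a classifier $f$, let $R(f)=\max_\ell P_\ell(f\ne\ell)$, and let $R^*=\inf_fR(f)$. Take classes $\mathcal F_k$ with $\inf_{\mathcal F_k}R\to R^*$, such that for each $\ell$ the sets $\{f\ne\ell\}$, $f\in\mathcal F_k$, have VC dimension at most $V_k'$. Choose $k(\boldsymbol n)\to\infty$ with $V'_{k(\boldsymbol n)}\log n_i/n_i\to0$ for all $i$. The rule $\widehat f$ of Blanchard and Scott minimizes $\max_\ell\widehat R_\ell$ over $\mathcal F_{k(\boldsymbol n)}$ to within $o(1)$, where

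$$\widehat R_\ell(f)=\frac{\widehat P_\ell(f\ne\ell)-\sum_{j\ne\ell}\widehat\nu_{\ell j}\widehat P_j(f\ne\ell)}{1-\widehat\kappa_\ell}.$$

To state a rate, we quantify Lemma 1(b). Call $(k,b,\xi)$ a *witness* if each $\boldsymbol v^{\ell j}$ is within $\xi$, in the maximum norm, of a finite combination $\sum_C\lambda_C\boldsymbol P(C)$ with $\lambda_C\ge0$, $\sum_C\lambda_C\le b$ and $C\in\mathcal C_1\cup\dots\cup\mathcal C_k$.

**Theorem 3.** *Let $\boldsymbol P$ be $s$-irreducible, and let $\Pi$ be a recoverable label noise for $\boldsymbol\theta$ with $\rho<s$.*

*(a) Let $(k,b,\xi)$ be a witness, and suppose that $\Delta:=\xi+2b\max_{i,\,k'\le k}\epsilon_i^{k'}$ is at most $(1-\kappa_\ell)/4$. Then on $E$ we have $0\le\widehat\kappa_\ell-\kappa_\ell\le2\Delta$ and*

$$\sup_{C\in\mathcal C}\left|\frac{\tilde P_\ell(C)-\sum_{j\ne\ell}\widehat\nu_{\ell j}\tilde P_j(C)}{1-\widehat\kappa_\ell}-P_\ell(C)\right|\le\frac{8\Delta}{\theta_\ell(s-\rho_\ell)(1-\kappa_\ell)}.$$

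*(b) With no assumption on witnesses, $\widehat\nu_{\ell j}\to\nu_{\ell j}$ and $R(\widehat f)\to R^*$ in probability as $\boldsymbol n\to\infty$.*

Part (a) is useful even when anchors exist. In Example 2, take $\mathcal C_1=\{C_{\ell j}\}$ and $n_i=n$. Then $(1,4,0)$ is a witness and $V_1\le2\log_2L$. If $\rho_\ell$ and $\kappa_\ell$ stay bounded away from $1$, the bound is $O\big(L\sqrt{\log L\log n/n}\big)$. With fully independent bits, observing even one anchor takes of order $2^L$ draws.

## 5 Invertible Label Noise

To measure what recoverability contributes, we now drop it. In this section $\boldsymbol\theta$ is uniform. We say that $s$ *suffices* if, among models with $s$-irreducible classes and invertible label noise, the law of $(X,\tilde Y)$ determines $\boldsymbol P$ up to order.

**Theorem 4.** *Let $L\ge4$, and let $q>1$ be the real number with $q^2+q+1=L$.*

*(a) Every $s>q^{3/2}$ suffices. So does $s=q^{3/2}$, unless $q$ is the order of a finite projective plane.*

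*(b) If there is a projective plane of order $p$, where $2\le p\le q$, then $s=p^{3/2}$ does not suffice. This remains true if every diagonal entry of $\Pi$ is required to exceed every off-diagonal entry.*

*(c) Let $c>2^{1/4}$ and let $L$ be large enough. If $\boldsymbol P,\boldsymbol P'$ are $cL^{3/4}$-irreducible and $\Pi\boldsymbol P=\Pi'\boldsymbol P'$ for invertible stochastic $\Pi,\Pi'$, then $\boldsymbol P$ and $\boldsymbol P'$ agree up to order. Here (4) is not assumed.*

Planes exist for every prime order, and there is always a prime between $(1-o(1))q$ and $q$. By (a) and (b), the threshold is therefore $(1+o(1))L^{3/4}$. It equals $q^{3/2}$ exactly when $q$ is a prime power, and more generally whenever a plane of order $q$ exists. Part (c) shows that in the bare model (1), with no information about priors, the threshold grows by a factor of at most $2^{1/4}+o(1)$.

Finally, we compare with the volume criterion, which selects the explanation of the data whose noise matrix has the smallest absolute determinant.

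**Proposition 1.** *Let $L\ge18$ be divisible by $3$, let $1\le s\le L/4$, and take $\boldsymbol P$ from Example 1. For small $\lambda>0$, consider the recoverable matrix $\Pi=\lambda I+(1-\lambda)J/L$. There are distributions $\boldsymbol P'$ and a doubly stochastic $\Pi'$, whose diagonal entries exceed its off-diagonal entries, such that*

$$\Pi'\boldsymbol P'=\Pi\boldsymbol P,\qquad 0<\det\Pi'<\det\Pi.$$

Volume minimization thus fails on these models, even under symmetric noise. The residues recover them by Theorem 1. For $s>q^{3/2}$, they are also identified by Theorem 4 with no use of recoverability.

## 6 Discussion

Under joint irreducibility, recoverability serves only to name the classes and to simplify the algorithm. Below joint irreducibility it determines what can be learned. It lowers the required purity from about $L^{3/4}$ to $1$, and the projection extracts this entire gain.

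The results apply directly to the examples of Blanchard and Scott (2014). Their random-guesser crowdsourcing model is a recoverable label noise, so its guarantee holds under $1$-irreducibility. More generally, any recoverable $\Pi$ is a label noise for $\boldsymbol\theta=\Pi^T\tilde{\boldsymbol\theta}$, for every positive probability vector $\tilde{\boldsymbol\theta}$. In novelty detection it is therefore enough that the classes be $1$-irreducible for the class frequencies of the pooled data.

Two matters remain open. Our lower bounds against all procedures are for the uniform prior, and we have not determined the threshold for each unbalanced prior. Also, Theorem 4 concerns identifiability, and we do not give an efficient algorithm near its threshold.

# Supplemental Material

## A Proofs for Section 3

### A.1 Proof of Lemma 1

For $\boldsymbol\gamma$ with unit sum, (5) is the inequality $\boldsymbol\gamma^T\boldsymbol v^{\ell j}\ge0$. If $\boldsymbol\gamma^T\boldsymbol P$ is a distribution, then $\boldsymbol\gamma$ has unit sum and has nonnegative inner product with every vector of the cone in (b). Hence (b) implies (a).

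Assume (a). Multiplying (5) by $\theta_j$ and summing over $j\ne\ell$ gives

$$(1-\theta_\ell+s\theta_\ell)(1-\gamma_\ell)\ge0,$$

so $\gamma_\ell\le1$. If $\boldsymbol\beta^T\boldsymbol P=0$, this bound applies to $\boldsymbol e_1+t\boldsymbol\beta$ for every real $t$, which forces $\boldsymbol\beta=0$. This proves linear independence.

If some $\boldsymbol v^{\ell j}$ were outside the cone, separation would give $\boldsymbol\gamma$ with $\boldsymbol\gamma^T\boldsymbol v^{\ell j}<0$ and $\boldsymbol\gamma^T\boldsymbol P(C)\ge0$ for all $C$. The measure $\boldsymbol\gamma^T\boldsymbol P$ is nonzero by linear independence. Normalizing it contradicts (a). ∎

### A.2 Realizing a change of basis

For uniform $\boldsymbol\theta$, let $K_s$ be the set of vectors with unit sum that satisfy (5). By A.1, their entries are at most $1$. A vector with unit sum belongs to $K_s$ whenever $\max_i\gamma_i-s\min_i\gamma_i\le1$.

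**Lemma A.1.** *If all rows of $A$ and $A^{-1}$ lie in $K_s$, then there are $s$-irreducible families $\boldsymbol P$ and $\boldsymbol P'=A\boldsymbol P$ on a set of $2L(L-1)$ points.*

*Proof.* For each $\ell\ne j$ take two points, and let $\boldsymbol P$ assign to them the vectors $\boldsymbol v^{\ell j}/(2Z)$ and $A^{-1}\boldsymbol v^{\ell j}/(2Z)$, with $Z$ as in Example 1. Then $A\boldsymbol P$ assigns $A\boldsymbol v^{\ell j}/(2Z)$ and $\boldsymbol v^{\ell j}/(2Z)$.

All these vectors are nonnegative by hypothesis. The total masses are $\mathbf 1$, because $\sum_{\ell\ne j}\boldsymbol v^{\ell j}=Z\mathbf 1$ and $A\mathbf 1=\mathbf 1$. Both families satisfy Lemma 1(b). ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 1

For invertible $\Pi$ the $\tilde P_i$ are linearly independent. So in (2) we have $|\boldsymbol\nu|<1$, and $G$ determines $\boldsymbol\nu$. Explicitly, $G=\boldsymbol\gamma^T\boldsymbol P$ with

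$$M^T\boldsymbol\gamma=\frac{\boldsymbol e_\ell-\boldsymbol\nu}{1-|\boldsymbol\nu|}. \tag{S.1}$$

*(a) ⇒ (b).* Take the $\ell$th coordinate of (S.1) and apply (5):

$$\frac1{1-|\boldsymbol\nu|}=M_{\ell\ell}\gamma_\ell-\sum_{j\ne\ell}|M_{j\ell}|\gamma_j\le M_{\ell\ell}\Big[1-\Big(1-\frac{\rho_\ell}s\Big)(1-\gamma_\ell)\Big].$$

Since $\gamma_\ell\le1$ and $\rho_\ell<s$, this gives $|\boldsymbol\nu|\le\kappa_\ell$, with equality only if $\gamma_\ell=1$. In that case (5) gives $\gamma_j\ge0$ for all $j$, so $\boldsymbol\gamma=\boldsymbol e_\ell$. Thus (3) is the unique maximizer.

*(b) ⇒ (a).* Suppose $\boldsymbol\gamma^T\boldsymbol P$ is a distribution and (5) fails for $(\ell,j)$. Choose $s'\in(0,s)$ such that $w=s'\theta_\ell/\theta_j$ still satisfies $\gamma_\ell-w\gamma_j>1$. Let $M$ agree with the identity except for the entries

$$M_{jj}=1+w,\quad M_{j\ell}=-w,\quad M_{\ell\ell}=1+(L-1)\varepsilon,\quad M_{\ell k}=-\varepsilon\ \ (k\ne\ell).$$

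The rows of $M$ sum to one. Also $M=\operatorname{diag}(M)(I-N)$, where $N\ge0$ has row sums less than one. By the Neumann series, $\Pi=M^{-1}$ is stochastic and recoverable.

We have $\rho_\ell\le s'$, and $\rho_k\le\varepsilon\theta_\ell/\theta_k$ for $k\ne\ell$. Fix $\varepsilon>0$ small enough that $\rho<s$ and

$$d:=M_{\ell\ell}(\gamma_\ell-1)-w\gamma_j>0.$$

For $t\in(0,1)$, let $\boldsymbol\gamma_t=(1-t)\boldsymbol e_\ell+t\boldsymbol\gamma$ and $\boldsymbol c=M^T\boldsymbol\gamma_t$. Then $\boldsymbol c^T\tilde{\boldsymbol P}=\boldsymbol\gamma_t^T\boldsymbol P$ is a distribution, and $c_\ell=M_{\ell\ell}+td$. For small $t$ we have $c_k<0$ for all $k\ne\ell$. Hence $\nu_k=-c_k/c_\ell$ is feasible in (2), with $|\boldsymbol\nu|=1-1/c_\ell>\kappa_\ell$. So $P_\ell$ is not a maximizer.

The last assertion is the case $s=1$, since the recoverable label noises for $\boldsymbol\theta$ are exactly those with $\rho<1$. ∎

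### B.2 Proof of Theorem 2

Let $U$ be the $L\times L$ cyclic shift, and put

$$\Pi=(1-s)(I-sU)^{-1},\qquad\Pi'=\Pi^T.$$

Both matrices are doubly stochastic and recoverable, of level $s$. The circulant matrix

$$A=\Pi'^{-1}\Pi=(I-sU^{-1})(I-sU)^{-1}$$

has unit row sums and satisfies $A^{-1}=A^T$.

Write $A=\sum_{k=0}^{L-1}\alpha_kU^k$. Comparing coefficients in $(I-sU)A=I-sU^{-1}$ gives

$$\alpha_0-s\alpha_{L-1}=1,\qquad\alpha_k=s^k\alpha_0\ \ (k\le L-2),\qquad\alpha_{L-1}=s^{L-1}\alpha_0-s.$$

Thus $\alpha_0=(1-s^2)/(1-s^L)$, which lies in $(0,1)$ because $L\ge3$. It follows that $\alpha_{L-1}<0$. So $\alpha_0$ is the largest coefficient and $\alpha_{L-1}$ the smallest, and the first equation puts every row of $A$ and $A^T$ in $K_s$.

Lemma A.1 now gives $s$-irreducible families $\boldsymbol P$ and $\boldsymbol P'=A\boldsymbol P$, and $\Pi'\boldsymbol P'=\Pi\boldsymbol P$. Every row of $A$ has a negative entry, so by linear independence no $P'_j$ equals any $P_i$. ∎

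### B.3 Proof of Theorem 3

*Part (a).* On $E$ the true weights (3) satisfy (6). Let $\boldsymbol\nu$ be any feasible vector with $|\boldsymbol\nu|\ge\kappa_\ell$, and set

$$\boldsymbol g=\Pi^T(\boldsymbol e_\ell-\boldsymbol\nu),\qquad z=\sum_{j\ne\ell}g_j,\qquad\delta=(1+|\boldsymbol\nu|)\Delta.$$

Then $\|\boldsymbol g\|_1\le1+|\boldsymbol\nu|$ and $g_\ell=1-|\boldsymbol\nu|-z$. By (6) and $E$, for $C\in\mathcal C_{k'}$,

$$\boldsymbol g^T\boldsymbol P(C)=\tilde P_\ell(C)-\sum_{j\ne\ell}\nu_j\tilde P_j(C)\ge-2(1+|\boldsymbol\nu|)\max_i\epsilon_i^{k'}.$$

The witness therefore gives $\boldsymbol g^T\boldsymbol v^{\ell j}\ge-\delta$, that is,

$$g_j\ge-\frac{\theta_j}{s\theta_\ell}(z+\delta)\qquad(j\ne\ell). \tag{S.2}$$

Moreover $z+\delta\ge0$. Otherwise (S.2) would make every $g_j$ with $j\neq\ell$ positive, and hence $z+\delta$ positive.

Since $(M^T\boldsymbol g)_\ell=1$, (S.2) yields $1-\kappa_\ell\le g_\ell+(\rho_\ell/s)(z+\delta)$. Rearranging,

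$$(|\boldsymbol\nu|-\kappa_\ell)+(1-\rho_\ell/s)(z+\delta)\le\delta. \tag{S.3}$$

Both terms on the left are nonnegative. Bounding the first by $\delta$ gives $(1+|\boldsymbol\nu|)(1-\Delta)\le1+\kappa_\ell$, so $|\boldsymbol\nu|\le1$. The feasible set is thus compact, and the maximum defining $\widehat{\boldsymbol\nu}_\ell$ is attained. We also obtain

$$|\boldsymbol\nu|-\kappa_\ell\le\delta\le2\Delta,\qquad1-|\boldsymbol\nu|\ge(1-\kappa_\ell)/2.$$

Bounding the second term of (S.3) by $\delta$ gives $z+\delta\le s\delta/(s-\rho_\ell)$. Together with (S.2) and $\rho_\ell<1$, this implies

$$\sum_{j\ne\ell}|g_j|=z+2\sum_{j\ne\ell}\max(-g_j,0)\le\frac{\delta}{s-\rho_\ell}\Big(\rho_\ell+\frac{2(1-\theta_\ell)}{\theta_\ell}\Big)\le\frac{4\Delta}{\theta_\ell(s-\rho_\ell)}. \tag{S.4}$$

Finally,

$$\boldsymbol g^T\boldsymbol P-(1-|\boldsymbol\nu|)P_\ell=\sum_{j\ne\ell}g_j(P_j-P_\ell).$$

Dividing by $1-|\boldsymbol\nu|$ and applying (S.4) proves (a).

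*Part (b).* A witness exists for every $\xi>0$. Indeed, Lemma 1(b) gives finite combinations within $\xi/2$ of the $\boldsymbol v^{\ell j}$. Each set involved can then be replaced by a member of $\bigcup_k\mathcal C_k$ that is close enough in the measure $\frac1L\sum_iP_i$.

For a fixed witness, $\Delta\to\xi$ and $\Pr(E)\to1$. Since $\xi$ is arbitrary, part (a) and (S.4) show that the vector $\boldsymbol g$ associated with $\widehat{\boldsymbol\nu}_\ell$ tends in probability to $(1-\kappa_\ell)\boldsymbol e_\ell$. Multiplying by $M^T$ gives $\widehat\nu_{\ell j}\to\nu_{\ell j}$.

By this convergence, (3), and the VC inequality for $\mathcal F_{k(\boldsymbol n)}$,

$$\eta:=\max_\ell\sup_{f\in\mathcal F_{k(\boldsymbol n)}}|\widehat R_\ell(f)-P_\ell(f\ne\ell)|\to0$$

in probability. The claim follows from $R(\widehat f)\le\inf_{\mathcal F_{k(\boldsymbol n)}}R+2\eta+o(1)$. ∎

## C Proofs for Section 5

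Suppose $\Pi\boldsymbol P=\Pi'\boldsymbol P'$, with both matrices invertible and both families $s$-irreducible. Put $A=\Pi'^{-1}\Pi$ and $B=A^{-1}$. Since $\boldsymbol P'=A\boldsymbol P$ and $\boldsymbol P=B\boldsymbol P'$, all rows of $A$ and $B$ lie in $K_s$.

If neither matrix has a negative entry, they are mutually inverse stochastic matrices, hence permutation matrices. So in parts (a) and (c) it is enough to exclude negative entries.

### C.1 Proof of Theorem 4(a)

The two models share $\tilde{\boldsymbol\theta}$, so (4) shows that the columns of $A$ and $B$ also sum to one. Assume $s\ge q^{3/2}$, and let $-m<0$ be the smallest entry occurring in $A$ or $B$. By symmetry, suppose it occurs in row $i$ of $A$. Define

$$N=A+mJ,\qquad N'=B+mJ,$$

$$u=1+Lm,\qquad r=m(1+u),\qquad t=1-(s-1)m.$$

The matrices $N,N'$ are nonnegative, their row and column sums equal $u$, and

$$NN'=N'N=I+rJ,\qquad u^2=1+Lr. \tag{S.5}$$

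Let $x_k=N_{ik}$ and $y_k=N'_{ki}$. Membership of the rows in $K_s$ gives $x_k\le t$ and $y_k\le1+m$. Moreover,

$$\sum_kx_k=\sum_ky_k=u,\qquad\sum_kx_ky_k=1+r.$$

**Step 1: an upper bound on $m$.** We have

$$0\le tu-(1+r)=m(L-1-su).$$

Since $L-1=q(q+1)$ and $s\ge q^{3/2}$, it follows that

$$u\le u_0:=\frac{q+1}{\sqrt q},\qquad r\le\frac1q,\qquad m\le m_0:=\frac1{\sqrt q\,(q+\sqrt q+1)}. \tag{S.6}$$

**Step 2: an inequality for the largest $y_k$.** Let $y=y_h=\max_ky_k$. Since $1+r\le uy$, we have $y\in[y_-,1+m]$, where $y_-=(1+r)/u$. For $k\ne h$,

$$yx_k=N'_{hi}N_{ik}\le(N'N)_{hk}=r.$$

Therefore $1+r\le ty+(r/y)(u-y)$, or equivalently

$$\varphi(y)\ge1+2r,\qquad\text{where }\varphi(y):=ty+\frac{ru}y. \tag{S.7}$$

The function $\varphi$ is convex, so we examine the endpoints of the interval.

**Step 3: the right endpoint.** Using $t(1+m)\le1-(s-2)m$ and then (S.6),

$$\frac{\varphi(1+m)-(1+2r)}m\le\frac{(L-2)um}{1+m}-s\le\frac{q^2+q-1}{q+\sqrt q}-q^{3/2}<0.$$

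The last inequality is equivalent to $q-1<q^{5/2}$.

**Step 4: the left endpoint.** Using $u^2=1+Lr$ and $u-t=(L-1+s)m$,

$$\begin{aligned}u(1+r)\big[1+2r-\varphi(y_-)\big]&=(u-t)(1+r)^2-(L-1)ur^2\\&=m(1+r)^2\Big[L-1+s-(L-1)\,u(1+u)\frac r{(1+r)^2}\Big].\end{aligned}$$

Since $r\le1$, the subtracted term is strictly increasing in $m\in(0,m_0]$. At $m_0$ it equals

$$(L-1)(1+1/u_0)=L-1+q^{3/2}.$$

So $\varphi(y_-)\le1+2r$, with equality only if $s=q^{3/2}$ and $m=m_0$.

By convexity, Steps 3 and 4 give $\varphi<1+2r$ on $(y_-,1+m]$. Thus (S.7) forces

$$y=y_-,\qquad s=q^{3/2},\qquad m=m_0.$$

In particular, every $s>q^{3/2}$ suffices.

**Step 5: the equality case.** Now $r=1/q$ and $t=y_-=1/\sqrt q$. All $x_k,y_k$ lie in $[0,t]$, and

$$\sum_kx_ky_k=t\sum_kx_k=t\sum_ky_k.$$

Hence row $i$ of $N$ and column $i$ of $N'$ both equal $t$ times the indicator of one set $S_i$, of size $u/t=q+1$. So $q$ is an integer, and $q\ge2$.

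This conclusion holds for every row of $N$ that contains a zero. With the two matrices exchanged, it also holds for every row of $N'$ that contains a zero.

Column $i$ of $N'$ has zeros, so some row of $N'$ contains a zero. The corresponding column of $N$ then has $q^2$ zeros. Therefore the set $\mathcal I$ of rows of $N$ containing a zero has at least $q^2$ members. For distinct $i,j\in\mathcal I$, (S.5) gives $|S_i\cap S_j|=r/t^2=1$.

Suppose row $k$ of $N'$ had no zero. Then $k$ would lie in every $S_i$ with $i\in\mathcal I$, and these sets would otherwise be disjoint. This gives $1+q^3\le L=q^2+q+1$, which is false for $q\ge2$.

So every row of $N'$ contains a zero, and $N'=N^T$. The matrix $H=\sqrt q\,N$ has entries in $\{0,1\}$, has row and column sums $q+1$, and satisfies $HH^T=H^TH=qI+J$. It is the incidence matrix of a projective plane of order $q$. ∎

### C.2 Proof of Theorem 4(b)

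Let $H$ be the incidence matrix of a plane of order $p$, and put

$$A_0=\frac{H-aJ}{\sqrt p},\qquad a=\frac1{p+\sqrt p+1}.$$

Since $a(p^2+p+1)=p-\sqrt p+1$, the rows and columns of $A_0$ sum to one. The matrix $A_0A_0^T$ is the identity plus a multiple of $J$, and it fixes $\mathbf 1$. Hence $A_0$ is orthogonal. Its two values satisfy

$$\frac{1-a}{\sqrt p}+p^{3/2}\frac a{\sqrt p}=1.$$

Pad $A_0$ with an identity block to obtain an orthogonal $L\times L$ matrix $A$. The rows of $A$ and $A^T$ lie in $K_s$ for $s=p^{3/2}$. Lemma A.1 gives $s$-irreducible families $\boldsymbol P$ and $\boldsymbol P'=A\boldsymbol P$. They do not agree up to order, because $A$ is not a permutation matrix.

For small $\lambda>0$, the matrices

$$\Pi=(1-\lambda)\frac JL+\lambda\frac{5A+4I}9,\qquad\Pi'=(1-\lambda)\frac JL+\lambda\frac{5I+4A^T}9$$

are doubly stochastic, and $\Pi=\Pi'A$. They are invertible because $A$ is orthogonal. So the two models give the same law of $(X,\tilde Y)$.

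An off-diagonal entry of $A$ exceeds a diagonal entry by at most $1/\sqrt p<4/5$. Hence, in both $\Pi$ and $\Pi'$, every diagonal entry exceeds every off-diagonal entry. ∎

### C.3 Proof of Theorem 4(c)

The column sums of $A$ and $B$ are now uncontrolled, so we average over rows. Put $s=cL^{3/4}$ and $D=L/s$, and take $L$ large enough that $s>D+1$.

Let $m_i=\max(0,-\min_kA_{ik})$, and define $m'_k$ in the same way from row $k$ of $B$. Each row lies in $K_s$ and has a positive entry, so $m_i,m'_k\le1/s$. Write $\mu=|\boldsymbol m|$ and $\mu'=|\boldsymbol m'|$. By symmetry assume $\mu\le\mu'\le D$, and suppose for a contradiction that $\mu'>0$.

Set $N=A+\boldsymbol m\mathbf 1^T$ and $N'=B+\boldsymbol m'\mathbf 1^T$. Then

$$0\le N_{ik}\le1-(s-1)m_i,\qquad0\le N'_{ki}\le1-(s-1)m'_k,$$

and

$$T:=NN'-I=N\boldsymbol m'\mathbf 1^T+\boldsymbol m\mathbf 1^TB.$$

We bound $\operatorname{tr}T^2$ from both sides.

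**Lower bound.** Let $W_{ik}=N_{ik}N'_{ki}$ and $w_k=\sum_iW_{ik}$. Since $(\mathbf 1^TA)_k\ge-\mu$,

$$w_k=(N'N)_{kk}=1+m'_k(\mathbf 1^TA)_k+(N'\boldsymbol m)_k\ge1-m'_k\mu. \tag{S.8}$$

For $i\ne j$, nonnegativity gives $T_{ij}T_{ji}\ge\sum_kW_{ik}W_{jk}$. Using $W_{ik}\le1-(s-1)m'_k$ and (S.8),

$$\operatorname{tr}T^2\ge\sum_k\Big(w_k^2-\sum_iW_{ik}^2\Big)\ge\sum_kw_km'_k(s-1-\mu)\ge\Big(1-\frac Ds\Big)(s-1-D)\,\mu'.$$

**Upper bound.** Put $\sigma=\mathbf 1^TN\boldsymbol m'$, $\sigma'=\mathbf 1^TN'\boldsymbol m$ and $\beta=\mathbf 1^TB\boldsymbol m=\sigma'-\mu\mu'$. Since $\mathbf 1^TBN=(1+\beta)\mathbf 1^T$,

$$\operatorname{tr}T^2=\sigma^2+2\mu\mu'(1+\beta)+\beta^2\le\sigma^2+\sigma'^2+2\mu\mu'.$$

The column sums $h_k$ of $N$ add up to $L(1+\mu)$. They satisfy $h_k\ge w_k\ge1-\mu/s$, because the entries of $N'$ are at most $1$. Hence

$$0\le\sigma=\sum_kh_km'_k\le\frac1s\sum_k\Big(h_k-1+\frac\mu s\Big)+\mu'=D\mu\Big(1+\frac1s\Big)+\mu'.$$

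The same argument bounds $\sigma'$, with $\mu$ and $\mu'$ exchanged. So both are at most $\mu'(D+1+D/s)$.

**Conclusion.** Combining the two bounds, dividing by $\mu'$, and using $\mu'\le D$, we obtain

$$\Big(1-\frac Ds\Big)(s-1-D)\le2D\Big[\Big(D+1+\frac Ds\Big)^2+1\Big].$$

The left side is $(c+o(1))L^{3/4}$ and the right side is $(2c^{-3}+o(1))L^{3/4}$. For $c^4>2$ and large $L$, this is a contradiction. ∎

### C.4 Proof of Proposition 1

Let $U$ be the $3\times3$ cyclic shift, and put $a=5/6$ and $b=4/5$. Let $F$ be block diagonal with $L/3$ blocks $aI+bU$, and set

$$A=F-mJ,\qquad m=\frac{19}{30L}.$$

The rows and columns of $A$ sum to one. In each row,

$$\max_kA_{ik}-s\min_kA_{ik}\le\frac56+\frac{19}{120}<1.$$

So the rows lie in $K_s$. For the family of Example 1, this means that $\boldsymbol P'=A\boldsymbol P$ consists of distributions.

By the matrix determinant lemma,

$$\det A=\frac{(a^3+b^3)^{L/3}}{a+b}\ge\frac{30}{49}(1.09)^6>1.$$

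The matrix $A^{-1}$ is $F^{-1}$ plus a multiple of $J$, and the blocks of $F^{-1}$ are $(a^2I-abU+b^2U^2)/(a^3+b^3)$. Since $a>b$, the diagonal entries of $A^{-1}$ exceed its off-diagonal entries.

For small $\lambda$, the matrix

$$\Pi'=\Pi A^{-1}=\lambda A^{-1}+(1-\lambda)J/L$$

is therefore doubly stochastic, with the required diagonal. It satisfies $\Pi'\boldsymbol P'=\Pi\boldsymbol P$ and $0<\det\Pi'=\det\Pi/\det A<\det\Pi$. ∎
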